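# The Incompatibility Thesis: When Communities with Imperfect Theories Cannot Afford to Follow the Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayo-Wilson, Zollman, and Danks suggested that group reliability might require individual irrationality. I determine when it does in their network model, for scientists who compare a common finite set of theories, possibly all false, by an additive score such as log-likelihood. Call a method rational if it never excludes an action outright and, in the limit, acts on any theory that is clearly best on both total and recent evidence. Outside a null set of borderline cases, a rational method can be reliable in isolation exactly when the pure symmetric Nash equilibria of an associated game single out the optimal action. It can be reliable in every community exactly when the symmetric correlated equilibria do. When the latter condition fails, every member of every reliable collection of methods is irrational. This occurs even in a problem that every isolated Bayesian over those theories solves.

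Methods that serve a lone scientist well may serve a community badly, and vice versa. Mayo-Wilson, Zollman, and Danks (2011, 2013) call this the Independence Thesis, and they prove versions of it for scientists who share experimental results in a network. They also raise a more disturbing possibility: the good of a community might *require* each of its members to be irrational. I will call this the Incompatibility Thesis.

Their theorems do not establish it, and no theorem could if convergence to the optimal action were the only standard for individuals. A scientist can converge in any company by ignoring her colleagues and her theories, keeping track of her own payoffs, and experimenting at a suitable rate. But the methodologies that those authors mean to challenge, Bayesianism among them, ask for something else. They tell a scientist to compare her theories against the evidence and to act on a clear winner. The question is whether any way of obeying that instruction is safe for a community.

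In this article, I (i) state the instruction in a weak form, (ii) characterize, apart from a null set of borderline cases, the problems in which it is compatible with each of the four criteria of convergence, and (iii) construct a single method that obeys it and achieves group convergence in every such problem in which that is possible. The characterization turns on a game in which each theory is scored on the experiments that another theory recommends. Isolated scientists are vulnerable to the pure Nash equilibria of this game. Communities are vulnerable to its correlated equilibria.

Three bodies of earlier work are closest. The first concerns particular methods in bandit problems. Bala and Goyal (1998) and Zollman (2010) study networks of myopic Bayesians. Kolla, Jagannathan, and Gopalan (2016) show that good individual policies can be inefficient in networks. Slivkins, Xu, and Zuo (2025) characterize the success of a single greedy learner whose theories include the truth. The impossibility results below cover every method that meets the instruction.

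The second concerns learning with false theories (Berk 1966; Esponda and Pouzo 2016; Esponda, Pouzo, and Yamamoto 2021; Fudenberg, Lanzani, and Strack 2021). What I call a self-supporting theory is essentially a pure Berk–Nash equilibrium in the sense of that literature. Hallgren, Hyland, and Albarracin (2026) simulate communities that divide over rival theories, but their agents do not choose experiments.

The third concerns correlated equilibrium (Aumann 1974). Its correspondence with static equilibria of local interaction is due to Mailath, Samuelson, and Shaked (1997). Procedures that approach it are due to Foster and Vohra (1997) and Hart and Mas-Colell (2000). I use both ideas, along with Myerson's (1997) dual reduction. The contribution here is the exact boundary between following the evidence and group reliability, together with a method that attains it.

**1. A Model of Theory-Guided Inquiry.** I begin with the model of Mayo-Wilson et al. (2011). A *learning problem* has a set of states of the world, a finite set $A$ of actions, and a set of outcomes, which I take to be a finite set of nonnegative payoffs. Each state fixes a distribution of outcomes for each action. I assume that each state has a unique optimal action, written $a^*$.

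Scientists occupy the vertices of a fixed, finite, connected, undirected graph. At each stage, each takes an action and receives an independently drawn outcome. She sees the actions and outcomes of her *neighborhood*, which includes herself. A *method* assigns a distribution over actions to every history she might see. She *converges* if the probability that she takes $a^*$ at stage $n$ tends to one.

The four criteria each demand convergence in every state. A method is **IC** if it converges in isolation, and **UC** if it converges in every network, whatever methods the others use. A finite collection $M$ of methods is **GIC** if everyone converges in every network whose set of methods is exactly $M$. It is **GUC** if its users converge whenever all of $M$ is in use and its users form a connected subnetwork, whatever the remaining scientists do.

Now give the scientists a common finite set $\Theta$ of at least two *theories*. Each theory $\theta$ recommends an action $a(\theta)$. It receives a real score $s_\theta(a,o)$ whenever action $a$ is seen to yield outcome $o$, and scores add across observations. They might be log-likelihoods, negative squared errors, or counts of successful predictions. (For an axiomatic defense of additive scoring, see Gilboa and Schmeidler 2003.) No theory need be true. Call a theory *sound* in a state if it recommends $a^*$.

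Say that $\theta$ *prevails by $\delta$* for a scientist after stage $n$ if, for every $L$ with $n^{1/3}\le L\le n$, its average score on her observations from the last $L$ stages exceeds that of every rival by at least $\delta$. A prevailing theory wins on her total evidence, and it still wins if she discards older work.

A method is *responsive* if, for each $\delta>0$ and each neighborhood size, there are numbers $\varepsilon_n\to0$ such that it takes $a(\theta)$ with probability at least $1-\varepsilon_n$ whenever $\theta$ prevails by $\delta$ after stage $n$. It is *open-minded* if it always gives every action some positive probability, however small. I call a method *rational* if it has both properties. When no theory prevails, a responsive scientist may do as she likes, including sending signals to her neighbors through her choices.

The leading example is Bayesian. Suppose that each theory gives every outcome of every action a positive probability, recommends its unique payoff-maximizing action, and is scored by log-likelihood. A *Bayesian method* starts with a positive prior on $\Theta$ and conditionalizes on the outcomes it sees. As in Bala and Goyal (1998), it draws no inference from neighbors' choices. It maximizes current expected payoff, breaking ties in a fixed order, except that at stage $n$ it experiments uniformly at random with probability $\varepsilon_n$, where $\sum\varepsilon_n<\infty$. Every Bayesian method is responsive, since a lead of order $n$ in log-likelihood drives the posterior to one. It is rational if all the $\varepsilon_n$ are positive.

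Fix a state. The *fit* $U(\theta,a)$ is the expected score of $\theta$ on action $a$, extended linearly to mixtures of actions. Put
$$u(\theta,\theta')=U(\theta,a(\theta')).$$
This measures how well $\theta$ accounts for the work done by adherents of $\theta'$, and it defines a symmetric two-player game.

A theory is *self-supporting* if it is a best fit to its own recommended action, that is, a pure symmetric Nash equilibrium. By a *correlated equilibrium* I always mean a symmetric probability distribution $\mu$ on $\Theta\times\Theta$ such that
$$\sum_{\theta'}\mu(\theta,\theta')\,[u(\theta,\theta')-u(\eta,\theta')]\ge0\qquad\text{for all }\theta,\eta. \tag{1}$$
Think of $\mu(\theta,\theta')$ as the proportion of links from adherents of $\theta$ to adherents of $\theta'$. Then (1) says that each school's theory best explains what that school sees. Let $S(U)$ be the set of theories that receive positive weight in some correlated equilibrium.

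Finally, call $U$ *generic* if

- (G1) no two theories fit any action equally well;
- (G2) any theory that is a best fit to some mixture of actions is the unique best fit to some mixture; and
- (G3) $S(U')=S(U)$ for all $U'$ sufficiently near $U$.

The matrices that are not generic have Lebesgue measure zero (lemma 7).

**2. Following the Evidence versus Group Convergence.** Consider physicians comparing three treatments, each of which either succeeds or fails. The table gives the true chances of success and those asserted by three theories. It also gives each theory's expected log-likelihood relative to $\theta_0$.

| | $a_0$ | $a_1$ | $a_2$ | Fit to $a_0$ | Fit to $a_1$ | Fit to $a_2$ |
|---|---|---|---|---|---|---|
| Truth | .60 | .40 | .40 | | | |
| $\theta_0$ | .60 | .20 | .20 | 0 | 0 | 0 |
| $\theta_1$ | .50 | .80 | .40 | −.020 | −.277 | .105 |
| $\theta_2$ | .45 | .40 | .80 | −.045 | .105 | −.277 |

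The sound theory $\theta_0$ is too pessimistic about the inferior treatments. Each rival exaggerates the merits of its own treatment but is exactly right about the other rival's.

A lone physician who acts on $\theta_1$ collects the very evidence that discredits it. Now take six physicians, three acting on $\theta_1$ and three on $\theta_2$, and let each see the results of the three in the opposing camp. Since $3(.105)>.277$, each finds that her own theory explains her evidence best. Each camp is sustained by the mediocre results of the other.

**Theorem 1.** *There is a learning problem with two states, three actions, and three theories in which every Bayesian method is IC, but no GIC collection contains a responsive method.*

Proofs are in the appendix. GIC collections do exist in this problem, since the payoff-tracking method described at the outset is UC. So the Incompatibility Thesis holds here without being vacuous. Every method in a GIC collection must be prepared, in some circumstances, to act against a theory that prevails.

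The main theorem says exactly when such conflicts arise.

**Theorem 2.** *Suppose that $U$ is generic in every state.*

*(a) Some rational method is IC if and only if, in every state, a self-supporting theory exists and every self-supporting theory is sound.*

*(b) Some GIC collection contains a rational method if and only if, in every state, every correlated equilibrium gives weight only to sound theories. In that case $\{m^*\}$ is GIC, where $m^*$ is the method of theorem 3.*

*(c) Some GUC collection contains a rational method if and only if, in every state, every theory that is a best fit to some mixture of actions is sound. In that case some rational method is UC.*

Part (b) is the central claim. Its left side ranges over all methods, all collections, and all networks. Its right side can be checked by one linear program for each state. When that check fails, neither an ingenious method nor a diverse collection of methods will help, since a single rational member prevents a collection from being GIC.

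The same linear program measures how bad the failure can be. Let $e(U)$ be the greatest marginal weight that a correlated equilibrium gives to unsound theories. Define a network's *error share* at stage $n$ as the fraction of all observations made so far that were observations of suboptimal actions. Each scientist's choices thus count in proportion to the size of her audience.

**Theorem 3.** *There is a rational method $m^*$, depending only on the theories and their scores, such that in every state and every network of its users the limit superior of the error share is almost surely at most $e(U)$. Conversely, suppose that $U$ is generic and some theory is self-supporting. Then for every rational method and every $\varepsilon>0$, there is a network of its users in which, with positive probability, the error share tends to a limit of at least $e(U)-\varepsilon$.*

The method $m^*$ follows a prevailing theory and withdraws its support very gradually when the theory ceases to prevail. Otherwise it asks, of each theory, whether a rival did better *on the occasions when that theory was being used*. A Bayesian pools all occasions together, and the difference matters.

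**Theorem 4.** *There is a learning problem, with theories scored by log-likelihood, in which every Bayesian method is IC and $\{m^*\}$ is GIC, but $\{m\}$ is not GIC for any open-minded Bayesian method $m$.*

Thus Bayesian success can fail to scale up even when following the evidence is compatible with group convergence.

One might suspect that the conflict in theorem 1 depends on carefully chosen numbers. In the simplest random model, it is the usual case.

**Theorem 5.** *Let $K$ theories recommend $K$ distinct actions, one of which is optimal. Draw the entries of $U$ independently from a fixed bounded distribution with a density. Given that $U$ meets the condition in theorem 2(a), the probability that it meets the condition in theorem 2(b) tends to zero exponentially in $K$.*

These results have limits. First, the conflict depends on imperfect theories. If the true theory is available, scored by likelihood, and distinguished from each rival by every action, then even the condition in theorem 2(c) holds. A reader may therefore conclude that scientists should sometimes distrust all of their theories. That is a fair reading, and theorem 1 adds that such distrust can be necessary in company when it is needless alone.

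Second, the failures are failures by the standard of GIC. They occur in some network with positive probability, and I do not claim that this probability is large. Third, the necessity claims in theorem 2(a) and (b) use open-mindedness, although theorem 1 does not. Finally, I leave the classification of nongeneric cases open.

**3. Conclusion.** The Independence Thesis says that prescriptions for individuals and for groups may differ. For scientists who share a finite stock of imperfect theories, they may be impossible to satisfy together. A lone scientist can be held indefinitely by a theory that explains the results of acting on it. A community can also be held by several theories, each of which explains the results of acting on the others. In generic problems, correlated equilibrium captures this additional danger exactly. Where it is absent, a single rational method makes every community converge.

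## Appendix

**Proofs of Theorems.** The lemmas are stated and proved in the following section. Except in numerical examples, scores are rescaled into $[0,1]$ by a common increasing affine map. Write $\ell_t^g(\theta)$ for the average score of $\theta$ on scientist $g$'s observations at stage $t$. A *final stretch* at $n$ consists of the last $L$ stages, for some $1\le L\le n$. "Late" means beyond a possibly random threshold.

For a given scientist, call $n\ge2$ an *anchor* if some theory prevails by $n^{-1/4}$ after stage $n$. That theory is unique, and it leads in $\sum_{t\le n}\ell_t$ by at least $n^{3/4}$. Hence:
$$\text{if } n<n' \text{ are anchors for different theories, then } n'-n\ge n^{3/4}. \tag{2}$$
The interval $(n,n']$ between consecutive anchors is a *gap*. It is *short* if $n'-n\le\sqrt n$ and *long* otherwise.

*Definition of $m^*$.* At stage $t$, let $n<t$ be the latest anchor and $\theta$ its theory. Let $\gamma_t$ be
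$$3-\frac{4\log(t-n)}{\log n},$$
truncated to $[0,1]$. Thus $\gamma_t=1$ when $t-n\le\sqrt n$, and $\gamma_t=0$ when $t-n\ge n^{3/4}$. If there has been no anchor, put $\gamma_t=0$.

Define recursively
$$R_t(\zeta,\eta)=\sum_{j\le t}(1-\gamma_j)\,q_j(\zeta)\,[\ell_j(\eta)-\ell_j(\zeta)],$$
where $q_t$ is a stationary distribution, selected by a fixed rule, of the Markov chain on $\Theta$ with jump rates $R^+_{t-1}=\max(R_{t-1},0)$. Let $\pi_t$ be the mixture that gives weight $\gamma_t$ to $\theta$ and weight $1-\gamma_t$ to $q_t$.

With probability $t^{-2}$, the method takes a uniformly random action. Otherwise it draws a theory from $\pi_t$ and follows its recommendation. It is open-minded, and it is responsive because $\gamma_{n+1}=1$ after each anchor $n$.

***Proof of Theorem 1.*** Let the first state be the truth displayed in section 2. In the second, let $\theta_1$ be true. There $\theta_1$ is the unique best fit to every action, so every Bayesian converges.

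In the first state, let $P$ denote the posterior. The expected advantages of $a_1$ and $a_2$ over $a_0$ are
$$-.4P(\theta_0)+.3P(\theta_1)-.05P(\theta_2)\quad\text{and}\quad-.4P(\theta_0)-.1P(\theta_1)+.35P(\theta_2).$$
So, experiments aside, a Bayesian takes $a_i$, for $i=1,2$, only if $P(\theta_i)\ge P(\theta_0)$. Lemma 6 applies with $\sigma=\theta_0$ and $\lambda=1/2$. Every Bayesian is therefore IC.

Now let $M$ contain a responsive method $m$, and work in the first state. Place users of $m$ on the complete bipartite graph with $k$ scientists on each side. Attach one user of each other method by a single edge. Assign $\theta_1$ to the left side and $\theta_2$ to the right. For large $k$, the table shows that this is a trap in the sense of lemma 3.

It remains to supply the starting histories that lemma 3 requires. At each stage, let the scientists take any actions that have positive probability. For each action, list the right side's trials of it in order of stage. Make the $j$th trial a success exactly when $\lfloor jx\rfloor>\lfloor(j-1)x\rfloor$, where $x$ is the chance that $\theta_1$ assigns. Treat the left side likewise using $\theta_2$. Every finite history so constructed has positive probability.

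In any stretch, the right side's number of successes with each action is within one of the number $\theta_1$ predicts. The theories assign distinct chances to each action. Let $\kappa>0$ be the least Kullback–Leibler divergence between two theories' predictions for the same action. Over $L$ stages, the log-likelihood lead of $\theta_1$ for a scientist on the left is at least
$$\kappa kL-C|M|L-C,$$
where $C$ depends only on the table. The same holds for $\theta_2$ on the right. For large $k$, this gives condition (3) of lemma 3. So $M$ is not GIC. QED

***Proof of Theorem 2.*** *(a) Necessity.* If a rational method is IC, lemma 2(ii) shows that the best fit to $a^*$ is sound, and so self-supporting. An unsound self-supporting theory would, by (G1), make an isolated scientist a trap. Lemma 3 excludes this.

*(a) Sufficiency.* Consider the following method. At stage $t$ it experiments uniformly with probability $1/t$. Otherwise it takes its *intended* action. If the latest anchor $n$ satisfies $t-n\le\sqrt n$, the intended action is the one recommended by that anchor's theory. If not, it is a *default*: an action $a$ recommended by the theory with the best total score on past trials of $a$, or an arbitrary action if there is none. This method is rational.

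In isolation, almost surely every action is tried infinitely often, so by the strong law the default is eventually $a^*$. By lemma 1 and (G1), the following also holds almost surely at late $n$. If a final stretch has length at least $n^{1/3}$, and one action is intended for all but a sufficiently small fraction of it, then the best fit to that action wins the stretch.

If there are finitely many anchors, she eventually always intends $a^*$. If a late anchor has a sound theory, she intends $a^*$ until the next anchor. By (2), the next anchor's theory is either the same one or the best fit to $a^*$, so it too is sound. Again she intends $a^*$ forever.

The remaining possibility is that there are infinitely many anchors and all the late ones are unsound. The late gaps cannot all be short. Otherwise, by (2), one unsound theory would be followed forever and keep prevailing, so it would be self-supporting.

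Take, then, a late long gap $(n,n']$, with theory $\theta$ at $n$. She intends $a(\theta)$ for $\lfloor\sqrt n\rfloor$ stages and $a^*$ for the remaining $j$ stages. If $j\ge n'^{1/3}$, the theory at $n'$ is the best fit to $a^*$, which is sound. If $j<n'^{1/3}$, then by (2) the theory at $n'$ is $\theta$. It wins the stretch $(n,n']$, which is devoted almost wholly to $a(\theta)$, so it is self-supporting. Both cases are contradictions.

*(b)* Sufficiency is lemma 5(iii). For necessity, let $M$ be GIC and contain a rational method, and fix a state. By lemma 2(ii), some theory is self-supporting. Lemma 4 then gives a network using exactly $M$, with a trap of rational scientists in which every theory in $S(U)$ is held. By lemma 3, all of those theories must be sound.

*(c) Necessity.* Suppose an unsound $\theta$ is a best fit to some mixture. By (G2), it is the unique best fit to a mixture $x$ with rational coordinates. Place one user of each method in $M$ on a path. To a user of a rational method attach many outsiders, who take fixed actions in the proportions $x$.

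Her conditional expected score for $\theta$ then exceeds that for each rival by a fixed margin at every stage. By lemma 1, almost surely $\theta$ prevails by a fixed margin at all late stages. So she does not converge.

*(c) Sufficiency.* Follow a theory with the highest total score, experimenting uniformly with probability $t^{-2}$. This method is rational. In any network, the martingale strong law makes its average scores $U(\cdot,x_n)+o(1)$, where $x_n$ is the observed mixture of actions. By compactness, unsound theories fall short of the best fit by a margin that is uniform over mixtures. So the leader is eventually always sound. The method is UC, and its singleton is GUC. QED

***Proof of Theorem 3.*** By the martingale strong law, the error share at stage $N$ differs by $o(1)$ from the marginal weight that the distribution $\mu_N$ of lemma 5 gives to unsound theories. Lemma 5(ii) yields the upper bound.

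For the converse, apply lemma 4 to a single rational method and a correlated equilibrium attaining $e(U)$. By lemma 3, with positive probability each scientist takes her assigned action with limiting frequency one. QED

***Proof of Theorem 4.*** The construction adapts an idea of Viossat (2008), who adds an outside option to rock-paper-scissors. There are five actions: $r_0,r_1,r_2$ (with indices modulo 3), $b$, and $c$. Theory $\rho_i$ recommends $r_i$, theory $\beta$ recommends $b$, and theories $\sigma,\sigma'$ both recommend $c$. In the first state, $c$ is optimal, and the fits are as follows up to an additive constant.

| | $r_j$ | $b$ | $c$ |
|---|---|---|---|
| $\rho_i$ | $3$ if $j=i$; $6$ if $j=i-1$; $-6$ if $j=i+1$ | 0 | −2 |
| $\beta$ | 8 | −16 | −3 |
| $\sigma$ | 7 | −5 | 0 |
| $\sigma'$ | −3 | 5 | −1 |

To realize these fits, take outcomes $0,1,2$ and any positive true distributions that make $c$ optimal. Let each theory predict mean $3/2$ for its recommended action and $1/2$ for the others. The positive distributions with a given one of these means form an open segment. On it the expected log-likelihood is continuous and unbounded below. So, for large $C$, the predictions can be chosen to give each table entry minus $C$.

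A Bayesian's expected payoff for an action is then $1/2$ plus the posterior probability of the theories that recommend it.

In the second state, let $\beta$ be true. Its entry differs from every other entry in each column, so its predictions differ from each rival's on every action. It is therefore the unique best fit to every action. Bayesians converge in this state, and so do networks of $m^*$, by lemma 5(iii). From now on, consider the first state.

*Bayesians converge in isolation.* Apply lemma 6 with camps $\{\rho_0,\rho_1,\rho_2\}$ and $\{\beta\}$ and with $\lambda=2/3$.

*Networks of $m^*$ converge.* Let $\mu$ be a correlated equilibrium. Among pairs whose first member is some $\rho_i$, let $x,y,v,z$ be the total weights of those whose second member is, respectively, the same $\rho_i$, another $\rho_j$, $\beta$, and a sound theory.

Summing (1) over the switches from $\rho_i$ to $\rho_{i+1}$ and using symmetry gives $3x-\tfrac32y\le0$. Averaging over switches from each $\rho_i$ to $\sigma$ and to $\sigma'$ gives $-x+2y+\tfrac32z\le0$. Hence $x=y=z=0$. Switching to $\sigma'$ now gives $v=0$, so no $\rho_i$ has weight. On the remaining actions $\sigma$ beats $\beta$, so $\beta$ has no weight either. Lemma 5(iii) applies.

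*Open-minded Bayesians can fail.* Take four disjoint cliques of four scientists each. Add four more scientists, each joined to all sixteen clique members and to no one else. Let all twenty use $m$.

For a clique member, consider the log posterior odds of her most probable $\rho_i$ against each of $\beta,\sigma,\sigma'$. For each of the other four, consider the log posterior odds of $\beta$ against each rival. Suppose all these quantities exceed $\log2$ and nobody experiments. Then the four take $b$. The members of a clique have identical evidence, so they all take the same $r_i$, for a most probable $\rho_i$.

In each clique, this $\rho_i$ earns expected score 12 at that stage, while $\beta,\sigma,\sigma'$ earn at most 8. For the other four scientists, $\beta$ has an expected lead of at least 5 over each rival. So all the log odds have bounded increments with conditional mean at least 4.

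By open-mindedness, the cliques take $r_0$ and the others take $b$ for the first $n_0$ stages with positive probability. With typical outcomes, all the log odds are then of order $n_0$. For large $n_0$, there is positive probability that nobody experiments afterward. Given this, Azuma's inequality and a union bound show that with positive probability none of the log odds ever falls to $\log 2$. On that event, nobody ever takes $c$. QED

***Proof of Theorem 5.*** The best entries in the different columns have independent, uniformly distributed positions. So the condition in theorem 2(a) has probability $K^{-1}(1-1/K)^{K-1}\ge1/(3K)$.

Center and rescale the entries so that they have mean zero, variance $v>0$, and absolute value at most 1. Let $\mu(\theta,\theta')$ be proportional to $2+u(\theta,\theta')+u(\theta',\theta)$. For $\theta\ne\eta$, the left side of (1) is proportional to
$$\sum_{\theta'}[2+u(\theta,\theta')+u(\theta',\theta)]\,[u(\theta,\theta')-u(\eta,\theta')].$$
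Every term is bounded by 8 in absolute value. The $K-2$ terms with $\theta'\notin\{\theta,\eta\}$ are independent, with mean $v$.

By Hoeffding's inequality, all these sums are positive except with probability at most $K^2\exp(-c_0K)$, for some $c_0>0$ and all large $K$. When they are all positive, $\mu$ is a correlated equilibrium that gives weight to every theory. The conditional probability is thus at most $3K^3\exp(-c_0K)$. QED

**Lemmas.** A state is fixed throughout. In lemmas 1–3, so are a network and its methods.

**Lemma 1.** *Fix $\varepsilon>0$ and a history of length $n_0\ge0$ that has positive probability. For each $g,\theta,\eta$, let $\xi_t$ be $\ell^g_t(\theta)-\ell^g_t(\eta)$ minus its conditional expectation given the past. Call $n>n_0$ typical if*
$$|\xi_{j+1}+\dots+\xi_n|\le\varepsilon(n-j)+n^{1/4}$$
*for all $n_0\le j<n$ and all $g,\theta,\eta$. Almost surely, all late stages are typical. For sufficiently large $n_0$, whatever the history, all stages after $n_0$ are typical with conditional probability at least $1/2$.*

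*Proof.* We have $|\xi_t|\le2$ and $(\varepsilon L+n^{1/4})^2\ge4\varepsilon Ln^{1/4}$. By Azuma's inequality and a union bound, stage $n$ is atypical with conditional probability at most $Cn\exp(-\varepsilon n^{1/4}/2)$. Here $C$ depends only on the numbers of scientists and theories. These bounds are summable. QED

**Lemma 2.** *Suppose $\theta^*$ is the unique best fit to $a^*$, by a margin of $4\delta$. Let $e_t$ be the conditional probability, given the past, that someone takes a suboptimal action at stage $t$. Call $n$ quiet if $e_t$ averages at most $\delta/2$ over every final stretch at $n$.*

*(i) Almost surely, $\theta^*$ prevails by $\delta$ for everyone after every late quiet stage.*

*(ii) If everyone converges and someone is responsive, then $\theta^*$ is sound.*

*Proof.* (i) The conditional expected lead of $\theta^*$ at stage $t$ is at least $4\delta-2e_t$. Use lemma 1 with $\varepsilon=\delta$. At a quiet typical $n$, the lead over the last $L$ stages is at least $2\delta L-n^{1/4}$. This is at least $\delta L$ when $L\ge n^{1/3}$ and $n$ is large.

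(ii) Working backward from $N$, cover the stages that are not quiet by disjoint stretches on which $e_t$ averages more than $\delta/2$. There are thus at most $(2/\delta)\sum_{t\le N}e_t$ such stages, and this has expectation $o(N)$. So along some sequence of stages, the probability of being quiet tends to one. By (i), the responsive scientist takes $a(\theta^*)$ just after these stages with probability tending to one. Since she converges, $a(\theta^*)=a^*$. QED

A *trap* is a nonempty set $H$ of responsive scientists, with a theory $\theta_g$ assigned to each $g\in H$, that has the following property. Whenever all members take their assigned actions $a(\theta_g)$, each $\theta_g$ is the unique best fit to the mixture of actions in $g$'s neighborhood, whatever nonmembers do.

**Lemma 3.** *Let $H$ be a trap. Suppose either that its members are open-minded or that, for some $\delta>0$ and arbitrarily large $n_0$, some history of positive probability satisfies*
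$$\sum_{t=n_0-L+1}^{n_0}[\ell_t^g(\theta_g)-\ell_t^g(\eta)]\ge2\delta L-n_0^{1/4}\tag{3}$$
*for all $g\in H$, $\eta\ne\theta_g$, and $L\le n_0$. Then, on an event of positive probability, each member takes her assigned action with conditional probability tending to one and with limiting frequency one. In particular, a member assigned an unsound theory does not converge.*

*Proof.* Choose or shrink $\delta$ so that all the margins in the definition of the trap are at least $4\delta$.

In the open-minded case, consider the process in which members are made to take their assigned actions. By lemma 1, it produces histories satisfying (3) for all large $n_0$. Open-mindedness gives those histories positive probability in the original process.

Fix such a history with $n_0$ large. Consider the event that all later stages are typical for $\varepsilon=\delta$, which has conditional probability at least $1/2$. I claim that on this event each $\theta_g$ prevails by $\delta$ after every $n\ge n_0$.

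For $n=n_0$, the claim follows from (3). Suppose it holds from $n_0$ through $n-1$. By responsiveness, each conditional expected lead at stages $n_0+1,\dots,n$ is at least $3\delta$. Split any final stretch at $n_0$, and apply (3) to the earlier part and typicality to the later part. The lead over $L$ stages is at least $2\delta L-2n^{1/4}$, which is at least $\delta L$ for $L\ge n^{1/3}$.

This proves the claim. Responsiveness and the martingale strong law give the conclusions. QED

**Lemma 4.** *Suppose $U$ is generic and some theory $\theta^*$ is self-supporting. Let $M$ contain a responsive method $m$. Then some network using exactly $M$ contains a trap of users of $m$ in which every theory in $S=S(U)$ is assigned. If $M=\{m\}$, the trap can be the whole network, and its distribution of theories, weighted by neighborhood size, can be made arbitrarily close to the marginal of any given correlated equilibrium.*

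*Proof.* The first step, a dual reduction argument, finds a symmetric distribution on $S\times S$ for which (1) is strict whenever $\theta\in S$ and $\eta\ne\theta$.

Suppose there is none. By the minimax theorem, there are weights $\alpha(\theta,\eta)\ge0$ for $\theta\in S$ and $\eta\ne\theta$, not all zero, such that
$$D(\theta,\theta')+D(\theta',\theta)\ge0\ \text{ on }S\times S,\quad\text{where}\quad D(\theta,\theta')=\sum_\eta\alpha(\theta,\eta)[u(\eta,\theta')-u(\theta,\theta')].$$
Regard the weights as jump rates of a Markov chain on $\Theta$ in which theories outside $S$ are absorbing.

Since $\theta^*$ is self-supporting, it belongs to $S$. The inequality $D(\theta^*,\theta^*)\ge0$ and (G1) force it to be absorbing. Hence $D(\theta^*,\cdot)=0$, and so $D(\theta,\theta^*)\ge0$ for all $\theta\in S$. In any recurrent class, the theory that maximizes $u(\cdot,\theta^*)$ must therefore be absorbing, again by (G1). So every recurrent class is a singleton.

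Let $T\subseteq S$ be the nonempty set of nonabsorbing theories. Let $\tau(\theta)<\infty$ be the expected time to absorption from $\theta$. Then
$$\sum_\eta\alpha(\theta,\eta)[\tau(\eta)-\tau(\theta)]=-1_T(\theta).$$
Put $U'(\theta,a)=U(\theta,a)-\varepsilon\tau(\theta)$, so that the corresponding function $D'$ equals $D+\varepsilon1_T(\theta)$.

For small $\varepsilon>0$, (G3) gives a correlated equilibrium $\mu'$ of $U'$ that is supported on $S\times S$ and gives weight to $T$. Symmetry yields $\sum\mu'D'>0$, whereas (1) yields $\sum\mu'D'\le0$. This contradiction completes the first step.

Now mix a little of this strict distribution into the given correlated equilibrium. Perturb the result to a symmetric distribution that is rational and positive on $S\times S$, preserving strictness. Scale it to a matrix of large integers $w(\theta,\theta')$.

For each $\theta\in S$, take $k$ scientists, where $k$ is even and exceeds every entry of $w$. Join them by a connected $w(\theta,\theta)$-regular graph. Join the classes of distinct theories $\theta,\theta'$ by a $w(\theta,\theta')$-regular bipartite graph. Give all these scientists the method $m$, and attach one user of each other method by a single edge.

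Each scientist assigned $\theta$ sees $w(\theta,\theta')$ others assigned $\theta'$, and at most $|M|$ further scientists, counting herself. When the scale of $w$ is large, strictness makes this a trap. The classes have equal size, so weighting by neighborhood size approximates the required marginal. QED

**Lemma 5.** *(i) For every sequence of observations and all $\theta,\eta$, the method $m^*$ satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{t\le N}\pi_t(\theta)[\ell_t(\eta)-\ell_t(\theta)]\le0 .$$

*(ii) In a network of users of $m^*$, let $\mu_N(\theta,\theta')$ be the average of $\pi_t^g(\theta)\pi_t^h(\theta')$ over $t\le N$ and over ordered pairs $(g,h)$ with $h$ in $g$'s neighborhood. Almost surely, every limit point of $\mu_N$ is a correlated equilibrium.*

*(iii) If every theory in $S(U)$ is sound and $a^*$ has a unique best fit $\theta^*$, then everyone in such a network converges.*

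*Proof.* (i) The contribution of $q_t$ is handled by the regret-matching argument of Hart and Mas-Colell (2000). Stationarity of $q_t$ makes $R_t-R_{t-1}$ orthogonal to $R_{t-1}^+$. Hence
$$\|R_t^+\|^2\le\|R_{t-1}^++R_t-R_{t-1}\|^2\le\|R^+_{t-1}\|^2+|\Theta|,$$
and so $R_N(\theta,\eta)\le\sqrt{|\Theta|N}$.

Put $Y_t=\ell_t(\eta)-\ell_t(\theta)$. It remains to bound $\sum\gamma_tY_t$ over the stages $t\le N$ whose latest anchor is for $\theta$. The stages after the last anchor up to $N$ contribute at most $N^{3/4}$.

Two observations control the rest. First, on any stretch that ends at an anchor $n'\le N$ for $\theta$, we have $\sum Y_t\le N^{1/3}$. This is because either the stretch is shorter than $n'^{1/3}$ or $\theta$ wins it. Second, there are at most $3\sqrt N$ long gaps, since each increases the square root of the stage number by more than $1/3$.

On a maximal run of short gaps, $\gamma_t=1$, and by (2) the theory does not change. Each run contributes at most $N^{1/3}$, so together the runs contribute $O(N^{5/6})$.

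On a long gap $(n,n']$ of length $L$, write
$$\sum\gamma_tY_t=\gamma_{n'}\sum Y_t+\sum(\gamma_t-\gamma_{n'})Y_t .$$
If $\gamma_{n'}>0$, then $L<n^{3/4}$, so by (2) $n'$ is also an anchor for $\theta$. The first term is thus at most $N^{1/3}$, and these terms total $O(N^{5/6})$.

The second term is at most $n^{3/4}$. It is also at most
$$\frac4{\log n}\sum_{j=1}^L\log\frac Lj\le\frac{4L}{\log n}.$$
For any fixed $n_0\ge 2$, the second terms therefore total at most $O(1)+4N/\log n_0$. Since $n_0$ is arbitrary, (i) follows.

(ii) Let $d_g$ be the size of $g$'s neighborhood. Each $\pi_t^h$ is determined by the past. The conditional expectation of $d_g\ell^g_t(\theta)$ is
$$\sum_h\sum_{\theta'}\pi_t^h(\theta')u(\theta,\theta')+O(t^{-2}),$$
where $h$ ranges over $g$'s neighborhood. Multiply the inequality in (i) by $d_g$, sum over $g$, and apply the martingale strong law. This gives (1) for every limit point. Each $\mu_N$ is symmetric because the network is undirected.

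(iii) All theories in $S(U)$ recommend $a^*$, so by (1) the only correlated equilibrium is the point mass at $(\theta^*,\theta^*)$. By (ii), the quantities $e_t$ of lemma 2 almost surely have averages tending to zero. Thus $\delta n/2-\sum_{t\le n}e_t$ tends to infinity. It has infinitely many record highs, and each of them is a quiet stage.

By lemma 2(i), a late quiet stage $n$ is an anchor for $\theta^*$ for everyone. Then $e_{n+1}=O(n^{-2})$, so $n+1$ is also quiet. By induction, $e_t\to0$ almost surely. Taking expectations gives convergence. QED

**Lemma 6.** *Let $\sigma$ be sound. Divide the unsound theories into two nonempty camps, and divide the suboptimal actions between the camps. Suppose that*

*(i) each theory in a camp fits worse than $\sigma$ on $a^*$ and on its own camp's actions;*

*(ii) for some $\lambda\in(0,1)$, we have $\lambda U(\theta,a)+(1-\lambda)U(\eta,a)<U(\sigma,a)$ for every action $a$, every $\theta$ in the first camp, and every $\eta$ in the second; and*

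*(iii) experiments aside, a Bayesian takes a camp's action only when some theory in that camp is at least as probable as $\sigma$.*

*Then every isolated Bayesian converges.*

*Proof.* Almost surely, she experiments only finitely often, and the log posterior odds of $\theta$ against $\sigma$ satisfy
$$Z_\theta(n)=\sum_{t\le n}[U(\theta,a_t)-U(\sigma,a_t)]+o(n),$$
where $a_t$ is her action at stage $t$. Choose $\kappa>0$ smaller than all the margins in (i) and (ii).

Suppose she takes an action of the first camp at a late stage $n+1$. By (ii) and (iii), $Z_\eta(n)\le-\kappa n$ for every $\eta$ in the second camp. If her next action of the second camp came at stage $n'+1$, then (i) would give $Z_\eta(n')\le-\kappa n'+o(n')<0$ for all such $\eta$. This contradicts (iii).

So the actions of at least one camp eventually cease. By (i), the log odds of the other camp's theories then tend to $-\infty$, and by (iii) its actions cease as well. QED

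**Lemma 7.** *Almost every matrix $U$ is generic.*

*Proof.* Condition (G1) fails only on finitely many hyperplanes.

Condition (G2) fails for $\theta$ only if $\max_x\min_{\eta\ne\theta}[U(\theta,x)-U(\eta,x)]=0$, where $x$ ranges over mixtures. Adding a constant to row $\theta$ shifts this quantity by that constant, so its zero set is null by Fubini's theorem.

The finitely many sets $\{U:S(U)=S\}$ are semialgebraic by the Tarski–Seidenberg theorem. Their boundaries are therefore null, and (G3) holds off those boundaries. QED
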